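\documentclass[10pt,journal,compsoc]{IEEEtran}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[nocompress]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{A Short Proof of Sparsistency on Hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
A hypergraph may contain many hyperedges that have nothing to do with the labels to be learnt. Nguyen and Mamitsuka showed that their joint hyperedge and node selection model identifies the relevant hyperedges with probability $1-O(n^{-1})$, where $n$ is the number of nodes, provided that the regularization parameter is small enough. We give a short proof of this theorem. A single comparison of two objective values replaces the analysis of subderivatives, medians and node degrees, and Chebyshev's inequality does the rest. The proof needs the same gap condition, gives an explicit bound for every hypergraph, and applies to every fixed regularization parameter. We also show that the companion guarantee for hyperedge selection (total variation) does not hold as stated, and we prove a corrected version.
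\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\IEEEraisesectionheading{\section{Introduction}}

Hypergraphs describe data in which objects come in groups, such as the members of a community or the records sharing a categorical value. Learning on a hypergraph usually means fitting labels that vary little within each group. The variation can be measured on a graph derived from the hypergraph \cite{Zhou06,Agarwal06}, or on the hyperedges themselves, as in total variation \cite{Hein13}. Some of these measures have been analyzed through their continuum limits \cite{Shi24,Weihs25}.

A different question arises when only some of the groups matter: can they be read off from the learnt function? This property is called \emph{sparsistency}, by analogy with variable selection by the lasso \cite{Zhao06}. Nguyen and Mamitsuka \cite{NM18} studied it for two models.\footnote{All numbering of, and comments on, \cite{NM18} refer to the arXiv version. We have not compared it with the text of the journal version.} Their main result \cite[Theorem 2]{NM18} is that \emph{joint selection} finds the relevant hyperedges with probability $1-O(n^{-1})$. For \emph{hyperedge selection} they state a weaker guarantee \cite[Theorem 1]{NM18}.

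The only proof of the main result that we know is the original one. It writes down an optimality condition at each node, and bounds the subderivatives of the regularizer by following how the median of a hyperedge moves. This gives a bound at each node in terms of weighted degrees, which is then converted into a bound on each hyperedge. The conversion leads to an upper limit on the regularization parameter.

None of this node-level analysis is needed. We follow a single number, the largest change that learning makes to the smoothness of a hyperedge. Such a change has a quadratic cost in the fitting term and brings at most a linear gain in the regularizer, so it must be small. The contributions are as follows.
\begin{enumerate}
\item We prove the sparsistency of joint selection from the triangle, Cauchy--Schwarz and Chebyshev inequalities, with no optimality conditions.
\item The same proof gives a finite-sample bound and removes the upper limit on the regularization parameter.
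\item We disprove the stated guarantee for hyperedge selection and replace it by upper and lower bounds, both exponentially small in $n$.
\end{enumerate}

Section 2 recalls the smoothness measures. Section 3 gives the models, the assumptions and the results, and Section 4 gives the proofs. The whole proof of the main theorem is in Section \ref{sec:joint}.

\section{Smoothness Measures on Hypergraphs}

Let $G=(V,E)$ have nodes $V=\{1,\dots,n\}$ and nonempty hyperedges $E=\{e_1,\dots,e_m\}$, which may overlap in any way. We write
\[
N=\min_k |e_k|
\]
for the size of the smallest hyperedge. A label function is a vector $f\in\mathbb{R}^n$, and $|f|$ is its Euclidean norm. We use two measures of the smoothness of $f$ on a hyperedge $e$, with the weights chosen in \cite{NM18}.

\textbf{Case 1.} The mean absolute deviation,
\[
ss_1(f,e)=\min_{\mu\in\mathbb{R}}\frac{1}{|e|}\sum_{j\in e}|f_j-\mu|.
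\]

\textbf{Case 2.} Half of the total variation \cite{Hein13} on $e$,
\begin{equation}\label{ss2}
ss_2(f,e)=\min_{\mu\in\mathbb{R}}\max_{j\in e}|f_j-\mu|=\frac12\max_{j,l\in e}|f_j-f_l|.
\end{equation}

\section{Sparsely Smooth Models}

\subsection{Supervised Learning}

Given observed labels $Y\in\mathbb{R}^n$ and $\lambda>0$, the learnt function $\hat f$ is the minimizer of the strongly convex objective
\[
J(f)=\frac12|Y-f|^2+\lambda\sum_{k=1}^m ss(f,e_k).
\]
The model is \emph{joint hyperedge and node selection} if $ss=ss_1$, and \emph{hyperedge selection} if $ss=ss_2$.

\subsection{Sparsistency}

\subsubsection{General assumptions}

We keep the assumptions of \cite{NM18}. Let $y\in\mathbb{R}^n$ be the true labels.

\textbf{(1) Noise.} The errors $Y_j-y_j$ are independent $N(0,\delta^2)$ variables, with $\delta>0$.

\textbf{(2) Relevance.} Each hyperedge $e$ is either \emph{relevant}, meaning $ss(y,e)\le\gamma_r$, or \emph{irrelevant}, meaning $ss(y,e)>\gamma_i$.

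\textbf{(3) Separation.} $\gamma_i>\gamma_r$.

\begin{definition}
Let $\gamma=(\gamma_r+\gamma_i)/2$. We say that $\hat f$ \textbf{recovers the support} if $ss(\hat f,e)\le\gamma$ for every relevant $e$ and $ss(\hat f,e)>\gamma$ for every irrelevant $e$.
\end{definition}

Since $\gamma$ is the midpoint, the support is recovered whenever
\begin{equation}\label{suff}
|ss(\hat f,e_k)-ss(y,e_k)|\le\frac{\gamma_i-\gamma_r}{2}\quad\text{for all }k.
\end{equation}
The gap condition of \cite{NM18} is $\gamma_i-\gamma_r>2\sqrt2\,\delta/\sqrt\pi$. We write it as $\eta>0$, where
\[
\eta=\frac{\gamma_i-\gamma_r}{2}-\delta\sqrt{\frac2\pi}.
\]
To quote the results of \cite{NM18}, we also need
\[
r_k=\frac{|e_k|}{n},\qquad R=\max_k r_k,\qquad D=\max_j\sum_{k:\,j\in e_k}\frac1{r_k}.
\]
In the \emph{growth model}, $n\to\infty$ while these quantities and $m,\delta,\gamma_r,\gamma_i$ stay fixed.

\subsubsection{Sparsistency for joint selection}

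Theorem 2 of \cite{NM18} says that in the growth model, if $\eta>0$ and $0<\lambda<\eta/(DR)$, joint selection recovers the support with probability at least $1-O(n^{-1})$. The following theorem contains it.

\begin{theorem}\label{main}
Let $ss=ss_1$. Under the general assumptions, if $\eta>0$, then for every $\lambda>0$ the function $\hat f$ recovers the support with probability at least
\begin{equation}\label{mainbound}
1-\frac{4m}{N}\left(\frac{\delta^2}{\eta^2}+\frac{\lambda}{\eta}\right).
\end{equation}
In the growth model, this is $1-O(n^{-1})$ for every fixed $\lambda>0$.
\end{theorem}

As $DR\ge1$, we have $\lambda/\eta<1$ throughout the interval allowed in \cite{NM18}. The constant in $O(n^{-1})$ is therefore uniform over that interval.

In the growth model, (\ref{mainbound}) tends to $1$ as long as $\lambda=o(n)$. This is the right scale. Suppose that $\gamma>0$ and that some hyperedge is irrelevant. Then recovery implies $\lambda\gamma<J(\hat f)\le J(0)=|Y|^2/2$. By Markov's inequality, this has probability at most $(|y|^2+n\delta^2)/(2\lambda\gamma)$, which tends to $0$ if the true labels are bounded and $\lambda/n\to\infty$.

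\textbf{Related arguments.} Comparing a minimizer with a test point is a standard device. It gives the basic inequality for the lasso \cite[Chapter 6]{BvdG11}, where the test point is the true parameter. Testing with the data point, as we do, is routine for the proximal mappings of Moreau \cite{Moreau65}. From \cite{NM18} we keep the passage from $\hat f$ to $y$ through $Y$, the Lipschitz property of $ss_1$ (Lemma 4 there), and the use of a second moment bound for the noise (Lemma 3 there). We prove what we need of these below. The simplification is inequality (\ref{key}), which bounds all hyperedges at once without locating $\hat f$ at any node.

\subsubsection{Sparsistency for hyperedge selection}

Theorem 1 of \cite{NM18} asserts that in the growth model, if $\eta>0$ and $0<\lambda<2\eta/D$, hyperedge selection recovers the support with probability at least
\begin{equation}\label{claim}
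\left(1-\frac1{1+c^2n}\right)^n
\end{equation}
for some constant $c$. For $c=0$ this is vacuous. For $c\ne0$, (\ref{claim}) equals $(1+\frac1{c^2n})^{-n}\ge e^{-1/c^2}$, so the probability would stay away from $0$. The actual behavior is as follows.

\begin{theorem}\label{tv}
Let $ss=ss_2$ and $\xi\sim N(0,\delta^2)$. Under the general assumptions, the probability $p$ that $\hat f$ recovers the support satisfies the following bounds.
\begin{enumerate}
\item If $0<\lambda<(\gamma_i-\gamma_r)/D$, then
\begin{equation}\label{lower}
p\ge P\left(|\xi|\le\frac{\gamma_i-\gamma_r-\lambda D}{2}\right)^n.
\end{equation}
\item If $e$ is a relevant hyperedge, then for every $\lambda>0$,
\begin{equation}\label{upper}
p\le P\big(|\xi|\le2\gamma+\lambda D\big)^{|e|-1}.
\end{equation}
\end{enumerate}
\end{theorem}

By (\ref{upper}), for fixed $\lambda$ in the growth model, $p$ tends to $0$ exponentially fast as soon as one hyperedge is relevant. Hence (\ref{claim}) fails for every constant $c\ne0$. The error is in \cite[Lemma 1]{NM18}, where Cantelli's inequality is applied to a single variable $|Y_j-y_j|$ with the standard deviation of an average of $n$ of them.

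Bound (\ref{lower}) covers the whole interval $0<\lambda<2\eta/D$. It has the form $(1-\frac1{1+c^2})^n$ with a constant $c>0$, so (\ref{claim}) becomes true once $c^2n$ is replaced by $c^2$. The qualitative conclusion of \cite{NM18}, that hyperedge selection is not sparsistent, is confirmed. Its cause, the growth of the largest error with $n$, was already pointed out in \cite[Proposition 1]{NM18}.

The statement in \cite{NM18} also normalizes $y_j$ and $Y_j$ to lie in $[0,1]$, which Gaussian noise does not respect. Shifting the labels, or rescaling them together with the parameters, does not change the event of recovery. An example in Section \ref{sec:tv} shows that clipping or conditioning the labels does not restore (\ref{claim}) either.

\section{Proof for Sparsistency}

\subsection{Sparsistency for joint selection}\label{sec:joint}

Here $ss=ss_1$, and we write $\|f\|_e=\frac1{|e|}\sum_{j\in e}|f_j|$.

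\begin{lemma}\label{lip}
For all $f,g\in\mathbb{R}^n$ and $e\in E$,
\[
|ss(f,e)-ss(g,e)|\le\|f-g\|_e\le\frac{|f-g|}{\sqrt N}.
\]
\end{lemma}

\begin{proof}
For the first inequality, minimize both sides of $\|f-\mu\|_e\le\|g-\mu\|_e+\|f-g\|_e$ over constants $\mu$, and then exchange $f$ and $g$. The second is the Cauchy--Schwarz inequality together with $|e|\ge N$.
\end{proof}

\textbf{Theorem \ref{main}.} \textit{Under the general assumptions, if $\eta>0$ and $\lambda>0$, then $\hat f$ recovers the support with probability at least $1-\frac{4m}{N}\big(\frac{\delta^2}{\eta^2}+\frac\lambda\eta\big)$. For fixed $\lambda$ in the growth model, this is $1-O(n^{-1})$.}

\begin{proof}
We may assume $4m\lambda\le N\eta$, since otherwise the bound is negative.

\textbf{Step 1:} the effect of learning. Let
\[
M=\max_k|ss(\hat f,e_k)-ss(Y,e_k)|.
\]
Using Lemma \ref{lip} and then $J(\hat f)\le J(Y)$,
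\begin{equation}\label{key}
\begin{aligned}
\frac N2M^2&\le\frac12|\hat f-Y|^2\\
&\le\lambda\sum_k\big(ss(Y,e_k)-ss(\hat f,e_k)\big)\le\lambda mM.
\end{aligned}
\end{equation}
Hence $M\le2\lambda m/N\le\eta/2$.

\textbf{Step 2:} the effect of noise. Each $\|Y-y\|_{e_k}$ is an average of at least $N$ independent variables with mean $\delta\sqrt{2/\pi}$ and variance at most $\delta^2$. By Chebyshev's inequality, it exceeds $\delta\sqrt{2/\pi}+\eta/2$ with probability at most $4\delta^2/(N\eta^2)$. So with probability at least $1-4m\delta^2/(N\eta^2)$ this happens for no $k$. In that case Lemma \ref{lip} gives, for all $k$,
\begin{align*}
|ss(\hat f,e_k)-ss(y,e_k)|&\le M+\|Y-y\|_{e_k}\\
&\le\eta+\delta\sqrt{2/\pi}=\frac{\gamma_i-\gamma_r}2,
\end{align*}
which is (\ref{suff}). In the growth model, $N=n\min_k r_k$ is proportional to $n$.
\end{proof}

The only property of $\hat f$ that was used is $J(\hat f)\le J(Y)$. The theorem therefore also holds for every iterate of a descent method started at $Y$.

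\subsection{Sparsistency for hyperedge selection}\label{sec:tv}

Here $ss=ss_2$. This subsection serves only to correct \cite[Theorem 1]{NM18} and is not used for the main theorem. The following bound appears in \cite{NM18}, where it is obtained from subderivatives. We give a direct proof.

\begin{lemma}\label{node}
For every $Y\in\mathbb{R}^n$ and every node $j$, we have $|\hat f_j-Y_j|\le\lambda D/2$.
\end{lemma}

\begin{proof}
Suppose that $u=|\hat f_j-Y_j|>0$, and move $\hat f_j$ towards $Y_j$ by $t\in(0,u)$. The fitting term drops by $tu-t^2/2$. By (\ref{ss2}), the measure of each hyperedge containing $j$ rises by at most $t/2$, and the others are unchanged. At most $D$ hyperedges contain $j$, because $r_k\le1$. Minimality of $\hat f$ gives $tu-t^2/2\le\lambda Dt/2$. Divide by $t$ and let $t\to0$.
\end{proof}

\textbf{Theorem \ref{tv}.} \textit{Under the general assumptions, (\ref{lower}) holds for $0<\lambda<(\gamma_i-\gamma_r)/D$, and (\ref{upper}) holds for every $\lambda>0$ and every relevant $e$.}

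\begin{proof}
\textbf{Step 1:} the lower bound. The right side of (\ref{lower}) is the probability that $|Y_j-y_j|\le(\gamma_i-\gamma_r-\lambda D)/2$ for all $j$. On this event, Lemma \ref{node} gives $|\hat f_j-y_j|\le(\gamma_i-\gamma_r)/2$ for all $j$, and (\ref{suff}) follows from (\ref{ss2}).

\textbf{Step 2:} the upper bound. Recovery requires $ss(\hat f,e)\le\gamma$. By (\ref{ss2}) and Lemma \ref{node}, this implies
\begin{equation}\label{range}
|Y_j-Y_l|\le2\gamma+\lambda D\quad\text{for all }j,l\in e.
\end{equation}
Fix $l\in e$ and condition on $Y_l$. The other $|e|-1$ labels in $e$ are independent, and each must fall in a given interval of half-length $2\gamma+\lambda D$. The Gaussian probability of such an interval is largest when it is centered at the mean. This proves (\ref{upper}).
\end{proof}

\textbf{Labels in $[0,1]$.} For even $n\ge4$, take two disjoint hyperedges of size $n/2$, so that $D=2$. Let $y=1/2$ on $e_1$, and let $y$ take exactly the values $0$ and $1$ on $e_2$. Set $\gamma_r=0$, $\gamma_i=0.4$, $\delta=0.1$ and $\lambda=0.05$. Then $e_1$ is relevant, $e_2$ is irrelevant, and $\lambda<0.12<2\eta/D$.

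Now clip the noisy labels to $[0,1]$, or condition them to lie there. In both cases the labels on $e_1$ are independent. Each is below $1/4$ with a fixed probability $q>0$, and above $3/4$ with the same probability. The derivation of (\ref{range}) is deterministic, and here $2\gamma+\lambda D=1/2$. So recovery requires that no label on $e_1$ is below $1/4$, or that none is above $3/4$. Hence $p\le2(1-q)^{n/2}\to0$, and (\ref{claim}) again fails for every constant $c\ne0$.

\section{Conclusion}

We proved the sparsistency of joint hyperedge and node selection by comparing the objective at the learnt labels with the objective at the observed ones. Learning changes the smoothness of a hyperedge by at most $2\lambda m/N$, so the learnt function inherits a separation that is already present in the data. This gives the theorem of Nguyen and Mamitsuka, with the same gap condition and rate, for every fixed regularization parameter. For hyperedge selection, the probability of recovery is exponentially small whenever there is a relevant hyperedge, so the contrast between the two models is sharper than originally stated.

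\end{document}
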